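# Coupled Principal Logistic Regression and the Exact Number of Scores Needed for Sufficient Dimension Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Principal logistic regression (PLR) and other principal machines estimate the central subspace by minimizing a convex loss of one linear score at a time. We ask whether a loss that couples several scores can find more, and how many scores are needed. Let $m$ be the rank of sliced inverse regression, and let $d_*$ be the dimension of the subspace obtained by iterating it, which contains the solution of every convex machine. We prove that the machines with $h$ scores span at least $\min(d_*,2h+m)$ dimensions, and that logistic losses suffice for this. The bound is sharp for all $m$, $h$ and $d_*$, even with normal predictors. Thus, when $d_*>m$, exactly $\lceil (d_*-m)/2\rceil$ scores are needed in the worst case. In particular, one binary regression with four normal predictors defeats all one-score machines simultaneously, while two coupled scores recover its central subspace. Randomly drawn losses attain the bound at the root-$n$ rate, and the same threshold governs variable selection with the max-SCAD penalty.

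Keywords: convex loss, coverage condition, Hankel determinant, principal logistic regression, sufficient dimension reduction

## 1. Introduction

Consider the regression of a response $Y$ on a predictor $X\in\mathbb R^p$ with covariance matrix $\Sigma$. The aim of sufficient dimension reduction (SDR) is to find a matrix $B\in\mathbb R^{p\times d}$ with few columns such that

$$Y\perp X\mid B^\top X. \tag{1}$$

The smallest possible span of $B$ is the central subspace $\mathcal S_{Y|X}$. Methods for finding directions in it include sliced inverse regression [SIR, 1], iterative Hessian transformation [2], directional regression [3] and the principal support vector machine [PSVM, 4].

PSVM minimizes the variance of a linear score plus its expected hinge loss for a dichotomized response. Shin and Artemiou [5] used the logistic loss instead and obtained principal logistic regression (PLR). Weighted hinge losses [6] and quantile losses [7] have also been used. These *principal machines* share one proof of unbiasedness, which goes back to Li and Duan [8]: by Jensen's inequality, their solutions lie in $\mathcal S_{Y|X}$ whenever $E(X\mid B^\top X)$ is linear. That the solutions also span $\mathcal S_{Y|X}$ is the coverage condition. It has been analyzed for inverse moment methods [3, 9], but it is an assumption in [4, 5].

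Our question comes from the penalized PLR of [5]. That estimator solves a single problem in a matrix with $h$ columns, one score for each cutoff. Its loss is a sum over the columns, so they interact only through a penalty that vanishes in the limit. The proof of unbiasedness, however, permits any jointly convex loss of the $h$ scores. Can such a coupling reveal directions that no collection of separate fits reveals? If so, how many scores must be coupled?

In this article we answer both questions. Suppose that SIR finds $m\ge1$ directions. We show that machines with $h$ scores either find everything that a convex machine of any size can find, or find at least $2h+m$ directions. We also construct regressions in which they find exactly $2h+m$ directions and miss arbitrarily many that larger machines recover. Hence no fixed number of scores is always enough.

The closest earlier results concern multi-index models, where directions are learned in stages by conditioning on those already found [10, 11]. Troiani et al. [12], Diakonikolas et al. [13] and Damian, Lee and Bruna [14] allow arbitrary transformations of the response at each stage. Our benchmark subspace is the first-moment case of their construction. Those papers study iterative algorithms and computational lower bounds. To our knowledge, the reach of a convex objective with a given number of scores has not been determined. We show that it is not governed by the number of stages.

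The proofs borrow several classical ideas. The lower bound adapts Krener's accessibility argument [15], with brackets of polynomial vector fields as in Jurdjevic and Kupka [16]. The examples extend to several scores the form of the admissible linear discriminants of Anderson and Bahadur [17]. They combine it with Kronecker's Hankel criterion for rational functions, and with the device that shows the Cramér–Wold theorem to fail for directions on an algebraic hypersurface [18].

Section 2 introduces coupled machines and gives the main theorems and an estimator. Section 3 treats variable selection. Section 4 presents the smallest example, and Section 5 concludes. The proofs are in the Appendix.

## 2. Coupled Principal Logistic Regression for SDR

### 2.1. Coupled Principal Machines

Conditions (A)–(C) of Appendix A.1 are assumed throughout. The only requirements on the distribution are that $\Sigma$ is nonsingular and that $X$ has an exponential moment.

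A *machine with $h$ scores* minimizes

$$\Lambda(\beta)=\operatorname{tr}(\beta^\top\Sigma\beta)+E\,\ell\{Y,\beta^\top(X-EX)\},\qquad \beta\in\mathbb R^{p\times h}, \tag{2}$$

where $\ell(y,\cdot)$ is convex on $\mathbb R^h$. The minimizer is unique, and we call it the solution. An intercept gives no further solutions, because its optimal value can be absorbed into $\ell$.

Let $\mathcal W_h$ be the span of the columns of all solutions, as $\ell$ ranges over *all* such losses. Then $\mathcal W_1$ contains everything obtainable from the linear machines of [4–7], with any cutoffs, weights and costs. A loss that is a sum over the scores also yields only vectors in $\mathcal W_1$.

We use the name *coupled PLR* for the machines with

$$\ell(y,t)=\sum_{k=1}^N w_k(y)\,\rho(c_k+a_k^\top t),\qquad \rho(u)=\ln(1+e^{u}), \tag{3}$$

where $c_k\in\mathbb R$, $a_k\in\mathbb R^h$ and the weights $w_k$ are bounded and nonnegative. Let $\mathcal L_h\subseteq\mathcal W_h$ be the span of the columns of their solutions. The population results remain true for any $\rho$ satisfying (C).

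For a subspace $\mathcal S$ with orthogonal projection $P_{\mathcal S}$, let $\mathcal T(\mathcal S)$ be the smallest subspace that almost surely contains $\Sigma^{-1}E(X-EX\mid Y,P_{\mathcal S}X)$. Put

$$\mathcal S_0=\{0\},\qquad \mathcal S_{j+1}=\mathcal T(\mathcal S_j).$$

Thus $\mathcal S_1$ is the SIR subspace, and each later stage applies SIR to the response augmented by the scores already found. The sequence increases to a subspace $\mathcal S_*$. We write

$$m=\dim\mathcal S_1,\qquad d_*=\dim\mathcal S_*.$$

The Jensen argument of [4, 5, 8] shows that $\mathcal S_*$ bounds every machine.

**Theorem 1.** *We have $\mathcal S_1\subseteq\mathcal W_1\subseteq\mathcal W_2\subseteq\cdots\subseteq\mathcal S_*$. Under the linearity condition, $\mathcal S_*\subseteq\mathcal S_{Y|X}$.*

Under the linearity condition, coverage therefore requires $\mathcal S_*=\mathcal S_{Y|X}$. For normal predictors, these are the regressions with generative leap exponent one [14].

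### 2.2. The Number of Scores

The next two theorems are the main results. The first does not use the linearity condition.

**Theorem 2.** *For every $h\ge1$,*

$$\dim\mathcal W_h\ \ge\ \dim\mathcal L_h\ \ge\ \min(d_*,\,2h+m).$$

*In particular, $\mathcal L_h=\mathcal W_h=\mathcal S_*$ if $d_*\le 2h+m$.*

The factor two arises because each score can take two steps along inverse moment vector fields. One step starts from the preceding score, and the other is an implicit step produced by the score's own loss. The very first step supplies $m$ dimensions, so the last score sweeps out a set of dimension $2h+m-1$. We show that this set cannot be flat unless it spans $\mathcal S_*$, which gives one more dimension.

Let $e_j$ denote the $j$th coordinate vector.

**Theorem 3.** *Let $m,h\ge1$ and $p\ge d>2h+m$. There is a regression with $X\sim N(0,I_p)$ and a response taking $2^m$ values such that $\dim\mathcal S_1=m$,*

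$$\mathcal S_*=\mathcal S_{Y|X}=\operatorname{span}(e_1,\dots,e_d),$$

*and*

$$\mathcal W_1=\cdots=\mathcal W_h=\operatorname{span}(e_1,\dots,e_{2h+m}).$$

For $d_*>m\ge1$, the smallest number of scores that recovers $\mathcal S_*$ in every regression is therefore

$$\left\lceil\frac{d_*-m}{2}\right\rceil .$$

For a binary response this is $\lfloor d_*/2\rfloor$.

One might hope that few scores suffice when $\mathcal S_*$ is reached in few stages. This holds for two stages and fails for three.

**Theorem 4.**

*a) In every regression, $\mathcal S_2\subseteq\mathcal L_1$.*

*b) For every $h$ there is a regression with standard normal predictors such that $\mathcal S_3=\mathcal S_{Y|X}$ and $\mathcal W_h\ne\mathcal S_{Y|X}$.*

### 2.3. Sample Estimation

The losses need not be adapted to the unknown distribution. Suppose that the response has been sliced, so that $Y$ takes finitely many values and all subspaces refer to the sliced response. A loss (3) is then described by a finite vector

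$$\omega=\{w_k(y),c_k,a_k\},\qquad w_k(y)>0.$$

Draw $\omega_1,\dots,\omega_J$ independently from any density on this parameter set. Given independent observations $(y_i,x_i)$, $i=1,\dots,n$, let $\hat\beta_j$ minimize

$$\hat\Lambda(\beta)=\operatorname{tr}(\beta^\top\widehat\Sigma\beta)+\frac1n\sum_{i=1}^n\ell\{y_i,\beta^\top(x_i-\bar x)\} \tag{4}$$

for the loss with parameter $\omega_j$. The working matrix is $\widehat M=\sum_{j=1}^J\hat\beta_j\hat\beta_j^\top$, and $M_0$ is its population version. Let $\hat d_h$ be the number of eigenvalues of $\widehat M$ above $n^{-1/4}$, and let $\widehat P$ project onto the corresponding eigenvectors.

**Theorem 5.** *Assume (D), and let $N\ge hd_*$ and $J\ge d_*$, for instance $N=hp$ and $J=p$. For almost every draw of $\omega_1,\dots,\omega_J$,*

*a) $\operatorname{span}(M_0)=\mathcal L_h$;*

*b) $P(\hat d_h=\dim\mathcal L_h)\to1$ and $\|\widehat P-P_{\mathcal L_h}\|=O_p(n^{-1/2})$.*

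Condition (D) allows the logistic $\rho$ for bounded predictors. For unbounded predictors it takes $\rho(u)=u^2/2+\cos u$.

### 2.4. Determining the Number of Scores

Theorem 2 gives a certificate that does not require knowledge of $d_*$:

$$\dim\mathcal L_h<2h+m\quad\Longrightarrow\quad\mathcal L_h=\mathcal S_*.$$

Let $\hat m$ be a consistent estimate of the SIR rank, and increase $h$ until $\hat d_h<2h+\hat m$. By Theorem 5, with probability tending to one this rule stops at some $h\le\lfloor(d_*-m)/2\rfloor+1$ for which $\mathcal L_h=\mathcal S_*$.

Theorem 3 shows that the strict inequality cannot be relaxed. It also shows that one cannot stop merely because the span has ceased to grow, since it may stay constant for arbitrarily long and then increase.

## 3. Penalized Coupled PLR for Sparse SDR

Call a predictor relevant if its row in a basis of $\mathcal S_{Y|X}$ is nonzero. Following [5], consider

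$$Q(\beta)=\hat\Lambda(\beta)+\sum_{j=1}^p p_{\lambda}\Big(\max_{1\le k\le h}|\beta_{jk}|\Big), \tag{5}$$

where $p_\lambda$ is the SCAD penalty [19]. Let $\mathcal A$ be the set of nonzero rows of the solution of (2). The usual oracle property says that (5) selects $\mathcal A$. The results above determine when $\mathcal A$ can be guaranteed to be the set of relevant predictors.

**Theorem 6.** *Let $Y$ take finitely many values, and let each $\ell(y,\cdot)$ have a Lipschitz gradient. Suppose that $\lambda\to0$ and $\sqrt n\lambda\to\infty$. With probability tending to one, every global minimizer of (5) equals the minimizer of (4) over matrices supported on the rows $\mathcal A$, and its nonzero rows are exactly $\mathcal A$. Moreover:*

*a) Assume (D), $\mathcal S_*=\mathcal S_{Y|X}$ and $d\le2h+m$. For almost every single loss (3) with $N\ge hd$ terms, $\mathcal A$ is the set of relevant predictors.*

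*b) In the regression of Theorem 3, for every loss with at most $h$ scores, $\mathcal A$ omits at least $d-2h-m$ relevant predictors.*

## 4. An Explicit Example

Let $X\sim N(0,I_4)$ and $Y\in\{0,1\}$, with

$$P(Y=1\mid X=x)=c_1\exp\Big[\sum_{j=1}^3\Big\{\frac{x_j^2}{2}-\frac{2(x_j-1)^2}{j}\Big\}\Big]+c_2\,(x_1x_2+x_2x_3-2x_1x_3)\,x_4\,e^{-2\|x\|^2}.$$

Here $c_1>0$ and then $c_2>0$ are chosen small enough. This is the construction of Theorem 3 with $m=h=1$, and its central subspace is $\mathbb R^4$.

Every one-score solution $b$ has $b_4=0$ and lies on the cone

$$b_1b_2+b_2b_3=2b_1b_3.$$

When $b_4=0$, the quantity $E(YX_4e^{b^\top X})$ is a nonzero constant times $(b_1b_2+b_2b_3-2b_1b_3)e^{\|b\|^2/10}$. Any combination of the first three predictors off the cone would therefore expose $X_4$, but no one-score machine leaves the cone.

The first two moments of $X$ given $Y$ do not depend on $c_2$, so methods based on those moments miss $X_4$ too. By Theorem 2, coupled PLR with two scores spans all of $\mathbb R^4$. The same theorem shows that no such example exists with $d_*\le3$.

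## 5. Discussion

Coupling the scores enlarges what principal machines can estimate, and the guaranteed dimension grows by exactly two for each added score. No choice of a one-score convex loss can substitute for coupling.

Theorem 2 concerns the span over a family of losses, and it does not assert coverage for the ordinary PLR loss. The regressions in Theorems 3 and 4 are algebraically special, so the results describe the worst case. We give no lower bound on the nonzero eigenvalues of $M_0$, which may be very small. The asymptotic results are for fixed $p$, and finite sample performance has not been studied here.

## Appendix A. Appendix

### Appendix A.1. Regularity Conditions

(A) $\Sigma$ is nonsingular, and $Ee^{c\|X\|}<\infty$ for some $c>0$.

(B) A loss is measurable, is convex in $t$, and satisfies $|\ell(y,t)|\le A(y)(1+\|t\|)^r$ for some $r$ and some function $A$ with $EA(Y)^2<\infty$.

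(C) The function $\rho$ is smooth, convex and not a polynomial. Each of its derivatives of order at least two is bounded.

(D) $Y$ takes finitely many values. Either $X$ is bounded and $\rho(u)=\ln(1+e^u)$, or $\rho(u)=u^2/2+\cos u$.

Condition (D) is used only where stated. Matrix norms are Frobenius norms. Replacing $X$ by $\Sigma^{-1/2}(X-EX)$ multiplies all solutions and all subspaces by $\Sigma^{1/2}$. In proving population statements about subspaces, we therefore take $EX=0$ and $\Sigma=I$.

### Appendix A.2. Proof of Theorem 1

A *$Y$-polynomial* is a polynomial in $t$ whose coefficients are bounded measurable functions of $y$. Let $\mathfrak X$ be the linear space of vector fields

$$\xi(b)=E\{\phi(Y,b^\top X)X\},\qquad b\in\mathbb R^p,$$

where $\phi$ is a $Y$-polynomial in one variable. Each $\xi\in\mathfrak X$ is a polynomial map.

**Lemma 1.** $\mathcal T(\mathcal S)=\operatorname{span}\{\xi(b):\xi\in\mathfrak X,\ b\in\mathcal S\}$.

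*Proof of Lemma 1.* A vector $v$ is orthogonal to $\mathcal T(\mathcal S)$ if and only if $E(v^\top X\mid Y,P_{\mathcal S}X)=0$. This implies $v^\top\xi(b)=0$ for all $\xi$ and all $b\in\mathcal S$.

Conversely, suppose that all these numbers vanish, and let $g$ be bounded. The function $b\mapsto E\{g(Y)\,v^\top X\,e^{b^\top X}\}$ on $\mathcal S$ is the Laplace transform of a finite signed measure. It converges near the origin by (A), and its Taylor series is zero. Hence the measure is zero for every $g$, so $E(v^\top X\mid Y,P_{\mathcal S}X)=0$. □

Lemma 1 shows that $\mathcal T$ is monotone. Taking $\phi(y,t)=t$ gives $\mathcal S\subseteq\mathcal T(\mathcal S)$. Thus $\mathcal S_*$ is the smallest subspace satisfying $\mathcal T(\mathcal S)\subseteq\mathcal S$.

The loss $-2g(y)t$ has solution $E\{g(Y)X\}$, so $\mathcal S_1\subseteq\mathcal W_1$. A loss may ignore one score, so $\mathcal W_h\subseteq\mathcal W_{h+1}$.

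Let $P=P_{\mathcal S_*}$. Since $E(X\mid Y,PX)$ lies in $\mathcal S_*$, it equals $PX$. Jensen's inequality gives

$$\Lambda(\beta)\ge\Lambda(P\beta)+\|\beta-P\beta\|^2,$$

so every solution satisfies $\beta=P\beta$.

Finally, (1) and the linearity condition give $E(X\mid Y,B^\top X)=P_{\mathcal S_{Y|X}}X$. Hence $\mathcal T(\mathcal S_{Y|X})\subseteq\mathcal S_{Y|X}$, and $\mathcal S_*\subseteq\mathcal S_{Y|X}$. □

### Appendix A.3. Proof of Theorem 2

We need three lemmas. The first allows us to compute with polynomial losses, although they need not be convex.

**Lemma 2.** *Let $K$ be a positive definite $h\times h$ matrix. Let $G_i(\beta)=EF_i(Y,\beta^\top X)$ for finitely many $Y$-polynomials $F_i$ on $\mathbb R^h$. Let $\beta(\theta)$ be the analytic solution of*

$$\beta K=\sum_i\theta_i\nabla G_i(\beta),\qquad\beta(0)=0,$$

*given by the implicit function theorem. For $\theta$ near $0$, its columns lie in $\mathcal L_h$.*

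*Proof of Lemma 2.* The change of variable $\beta\mapsto\beta K^{1/2}$ preserves column spaces and the class of $Y$-polynomials. We may therefore take $K=I$. Fix an integer $r\ge1$.

The Taylor polynomials of order $r$ at $t=0$ of the functions $\rho(c+a^\top t)$ span all polynomials of degree at most $r$. Indeed, for each $i\le r$, condition (C) gives a $c$ with $\rho^{(i)}(c)\neq0$. Linear combinations over scalar multiples of $a$ then isolate $(a^\top t)^i$, and these powers span the forms of degree $i$.

Split the coefficients of the $F_i$ into positive and negative parts. We obtain finitely many smooth functions

$$\tilde G_k(\beta)=E\{w_k(Y)\rho(c_k+a_k^\top\beta^\top X)\},\qquad w_k\ge0,$$

and a linear map $\theta\mapsto\vartheta(\theta)$ such that, near $\beta=0$,

$$-\frac12\sum_k\vartheta_k(\theta)\nabla\tilde G_k(\beta)=\sum_i\theta_i\nabla G_i(\beta)+O(\|\theta\|\,\|\beta\|^r). \tag{A.1}$$

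The equation $2\beta+\sum_k\vartheta_k\nabla\tilde G_k(\beta)=0$ has a smooth solution $\tilde\beta(\vartheta)$ near $\vartheta=0$, with $\tilde\beta(0)=0$. When all $\vartheta_k>0$, it is the solution of a coupled PLR. Hence $(I-P_{\mathcal L_h})\tilde\beta$ vanishes on an open orthant near the origin. By continuity, all its derivatives vanish at the origin.

Both $\beta(\theta)$ and $\tilde\beta\{\vartheta(\theta)\}$ are $O(\|\theta\|)$. Subtracting their equations and using (A.1), we find that their difference $\delta$ satisfies

$$\|\delta\|\le O(\|\theta\|)\|\delta\|+O(\|\theta\|^{r+1}).$$

Therefore $(I-P_{\mathcal L_h})\beta(\theta)=O(\|\theta\|^{r+1})$. This holds for every $r$ and the function is analytic, so it vanishes near $0$. □

Choose a basis $\mu_i=E\{g_i(Y)X\}$, $i=1,\dots,m$, of $\mathcal S_1$ with bounded $g_i$. Given $\xi_j,\eta_j\in\mathfrak X$, define

$$\begin{aligned}
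z_1&=\sum_{i=1}^m\gamma_i\mu_i,\\
z_j&=b_{j-1}+s_j\,\xi_j(b_{j-1}),&& j=2,\dots,h,\\
b_j&=z_j+s_j'\,\eta_j(b_j),&& j=1,\dots,h.
\end{aligned} \tag{A.2}$$

Near the origin, these equations define analytic functions of the $2h+m-1$ parameters $\theta=(\gamma,s,s')$ that vanish at $\theta=0$.

**Lemma 3.** *For $\theta$ near $0$, the vectors $b_1,\dots,b_h$ in (A.2) lie in $\mathcal L_h$.*

*Proof of Lemma 3.* Write $\eta_j=\nabla H_j$, where $H_j(b)$ is the expectation of a $Y$-polynomial in $b^\top X$. Put $b_0=0$ and $s_1=0$. For $\epsilon>0$, consider the following function of $\beta=(b_1,\dots,b_h)$:

$$\sum_{j=1}^h\epsilon^{j-1}\Big\{\frac12\|b_j-b_{j-1}\|^2-s_jb_j^\top\xi_j(b_{j-1})-s_j'H_j(b_j)\Big\}-z_1^\top b_1.$$

It has the form $\frac12\operatorname{tr}(\beta K\beta^\top)-\sum_i\theta_iG_i(\beta)$, with $K$ and $G_i$ as in Lemma 2. After division by $\epsilon^{j-1}$, its $j$th stationarity equation is

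$$b_j-z_j-s_j'\eta_j(b_j)=\epsilon\big\{b_{j+1}-b_j+s_{j+1}D\xi_{j+1}(b_j)^\top b_{j+1}\big\}.$$

Here $D$ denotes the Jacobian, and the right side is zero for $j=h$.

This system is polynomial in $(\beta,\theta,\epsilon)$. At the origin, its Jacobian in $\beta$ is block triangular with identity blocks on the diagonal. It therefore has an analytic solution $\beta(\theta,\epsilon)$ on a product of balls, with $\beta(0,\epsilon)=0$.

For each small $\epsilon>0$, Lemma 2 puts its columns in $\mathcal L_h$ for $\theta$ near $0$. Analyticity extends this to the whole ball of $\theta$. Letting $\epsilon\to0$ gives the solution of (A.2). □

**Lemma 4.** *If every field in $\mathfrak X$ is tangent to a nonempty smooth submanifold $Z$ of $\mathbb R^p$, then $\dim Z\ge d_*$.*

*Proof of Lemma 4.* Let $\mathcal V$ be the intersection of all tangent spaces of $Z$, and let $v\in\mathcal V$. The constant field $v$ is tangent to $Z$. The Lie bracket of two tangent fields is tangent, and the bracket of $v$ with a field is the directional derivative of that field along $v$.

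Differentiate $\xi(b)=E\{g(Y)(b^\top X)^iX\}$ in this way $i$ times. The result is the constant field $i!\,\xi(v)$, so $\xi(v)\in\mathcal V$. By Lemma 1, $\mathcal T(\mathcal V)\subseteq\mathcal V$. Hence $\mathcal S_*\subseteq\mathcal V$. □

*Proof of Theorem 2.* If $m=0$, then $d_*=0$ and there is nothing to prove. Let $m\ge1$, and suppose that

$$\dim\mathcal L_h<\min(d_*,2h+m). \tag{A.3}$$

Denote the maps $z_1,b_1,z_2,b_2,\dots,z_h,b_h$ by $\Phi_m,\Phi_{m+1},\dots,\Phi_{2h+m-1}$. Then $\Phi_i$ is an analytic function of $i$ parameters near the origin. It takes values in $\mathcal L_h$, by Lemma 3 with the later parameters set to zero. If $\zeta$ is the field used in passing from $\Phi_i$ to $\Phi_{i+1}$, then for either kind of step,

$$\Phi_{i+1}(\theta,s)=\Phi_i(\theta)+s\,\zeta\{\Phi_i(\theta)\}+O(s^2). \tag{A.4}$$

Say that $\Phi_i$ has *full rank* if some $i\times i$ minor of $D\Phi_i$ is not identically zero. Its Jacobian then has rank $i$ on a dense open subset of a ball around the origin. Call $\zeta\in\mathfrak X$ *transversal* to $\Phi_i$ if some $(i+1)\times(i+1)$ minor of $(D\Phi_i,\ \zeta\circ\Phi_i)$ is not identically zero. These minors are linear in $\zeta$, so the fields that are not transversal form a linear subspace of $\mathfrak X$.

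Suppose that $\Phi_i$ has full rank. Then $i\le\dim\mathcal L_h<d_*$. On a suitable open set, $\Phi_i$ parametrizes a submanifold of dimension $i$, and every field that is not transversal is tangent to it. By Lemma 4, a transversal field exists. By (A.4), any such field gives $\Phi_{i+1}$ full rank.

The map $\Phi_m$ has full rank. By induction, we can fix the fields so that $\Phi_{2h+m-2}=z_h$ has full rank. Now let $\eta_h$ be *any* field transversal to $z_h$. Then $b_h$ has full rank $2h+m-1$, and (A.3) forces $\dim\mathcal L_h=2h+m-1$.

Consequently, the values of $b_h$ with $s_h'\neq0$ contain a nonempty open subset of $\mathcal L_h$. At these values,

$$\eta_h(b_h)=(b_h-z_h)/s_h'\in\mathcal L_h.$$

Since $\eta_h$ is a polynomial map, it sends all of $\mathcal L_h$ into $\mathcal L_h$.

The transversal fields form the complement of a proper subspace of $\mathfrak X$, so they span $\mathfrak X$. Lemma 1 now gives $\mathcal T(\mathcal L_h)\subseteq\mathcal L_h$. Hence $\mathcal S_*\subseteq\mathcal L_h$, contradicting (A.3). The last assertion of the theorem follows from Theorem 1. □

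### Appendix A.4. Proof of Theorem 3

Let $\varphi_\tau$ be the $N(0,\tau I)$ density in the relevant dimension, and put $\varphi=\varphi_1$. For any polynomial $\Pi$, integration by parts gives

$$\int e^{b^\top u}\,\Pi(-\partial)\varphi_\tau(u)\,du=\Pi(b)e^{\tau\|b\|^2/2}. \tag{A.5}$$

For a response with finitely many values, call a loss *smooth* if all its derivatives in $t$ exist and grow at most polynomially. The following lemma adds predictors that no machine with $h$ scores detects.

**Lemma 5.** *Let $U\sim N(0,I_k)$, let $Y$ take finitely many values, and let $f_y(u)$ be their joint density. Suppose that $f_0$ and $f_1$ are bounded below by $ce^{-\kappa\|u\|^2}$ for some $c,\kappa>0$. Suppose that a nonzero polynomial $\Delta$ vanishes on the column space of every solution for $(Y,U)$ with a smooth loss of $h$ scores.*

*Then for every $l\ge1$, the pair can be extended to $(Y,U,V)$ with $(U,V)\sim N(0,I_{k+l})$ so that, in the extended regression,*

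*a) the $V$ rows of every solution with $h$ scores are zero;*

*b) $E(V\mid Y)=0$ and $\mathcal T(\mathbb R^k\times\{0\})=\mathbb R^{k+l}$.*

*Proof of Lemma 5.* For $(b,\gamma)\in\mathbb R^k\times\mathbb R^l$, let

$$\Pi(b,\gamma)=\Delta(b)\sum_{i=1}^l b_1^{\,i-1}\gamma_i.$$

Put $\chi_1=1$, $\chi_0=-1$ and $\chi_y=0$ otherwise. Give $(Y,U,V)$ the density

$$f_y(u)\varphi(v)+\epsilon\chi_y\,\Pi(-\partial)\varphi_\tau(u,v).$$

It is nonnegative if $\tau$ and then $\epsilon>0$ are small enough. The added term sums to zero over $y$, so $(U,V)$ is standard normal. It integrates to zero over $v$, so the law of $(Y,U)$ is unchanged. By (A.5),

$$E\big[1\{Y=y\}V_ie^{b^\top U}\big]=\epsilon\chi_y\Delta(b)\,b_1^{\,i-1}e^{\tau\|b\|^2/2}. \tag{A.6}$$

Since $\Delta(0)=0$, we get $E(V\mid Y)=0$. A vector orthogonal to $\mathcal T(\mathbb R^k\times\{0\})$ has the form $(0,\gamma)$. By (A.6), it satisfies $\Pi(b,\gamma)=0$ for all $b$, so $\gamma=0$. This proves b).

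For a smooth loss, let $\beta$ be the solution for $(Y,U)$. Then (A.6) vanishes on the column space of $\beta$. Uniqueness of Laplace transforms gives $E(V\mid Y,\beta^\top U)=0$, and hence

$$E\{V\,\nabla\ell(Y,\beta^\top U)^\top\}=0.$$

Thus $\beta$, padded with zero rows, is stationary for the extended convex problem and is its solution.

For a general loss, apply this to the smooth losses $E\ell(y,t+\delta Z)$, where $Z\sim N(0,I_h)$. As $\delta\to0$, the convex objectives converge pointwise, and hence uniformly on compact sets, to the strongly convex function $\Lambda$. Their minimizers converge to its minimizer, which proves a). □

*Proof of Theorem 3.* Let $k=2h+1$. Choose distinct $\sigma_1,\dots,\sigma_k\in(0,1)$, and put $\Gamma=\operatorname{Diag}(\sigma_1,\dots,\sigma_k)$. Let $\psi$ be the $N(\mathbf 1,\Gamma)$ density. The ratio $\psi/\varphi$ is bounded, so we can choose $c>0$ with $c\psi\le\varphi/2$. Define a binary $Y^\circ$ and $U\sim N(0,I_k)$ by

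$$f_1=c\psi,\qquad f_0=\varphi-c\psi.$$

*Step 1: the solutions are values of rational functions.* Take a smooth loss with $h$ scores, and write $\ell_y=\ell(y,\cdot)$. The objective is

$$\|\beta\|^2+\int\ell_0(\beta^\top u)\varphi(u)\,du+c\int(\ell_1-\ell_0)(\beta^\top u)\psi(u)\,du.$$

By Gaussian integration by parts, its minimizer satisfies

$$\beta(2I+A_0)+\Gamma\beta A_1+\mathbf 1a^\top=0,$$

where, with all derivatives evaluated at $\beta^\top u$,

$$A_0=\int\nabla^2\ell_0\,\varphi\,du,\qquad A_1=c\int\nabla^2(\ell_1-\ell_0)\,\psi\,du,\qquad a=c\int\nabla(\ell_1-\ell_0)\,\psi\,du.$$

Put $A(z)=2I+A_0+zA_1$. Row $\nu$ of the equation reads $\beta_{\nu\cdot}A(\sigma_\nu)=-a^\top$.

The polynomial $q(z)=\det A(z)=\sum_{j=0}^hq_jz^j$ is nonzero, because $A_0$ is positive semidefinite and so $q(0)>0$. Multiply the row equation on the right by the adjugate of $A(\sigma_\nu)$. It follows that for each $b$ in the column space of $\beta$, there is a polynomial $R$ of degree at most $h-1$ with

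$$q(\sigma_\nu)\,b_\nu=R(\sigma_\nu),\qquad\nu=1,\dots,k. \tag{A.7}$$

*Step 2: one polynomial vanishes on all these column spaces.* Let $\pi_\nu=\prod_{\nu'\ne\nu}(\sigma_\nu-\sigma_{\nu'})$, and define

$$L_i(b)=\sum_{\nu=1}^k\frac{\sigma_\nu^{\,i}\,b_\nu}{\pi_\nu}\quad(0\le i\le2h),\qquad \Delta(b)=\det\{L_{i+j}(b)\}_{0\le i,j\le h}.$$

The map $b\mapsto(L_0,\dots,L_{2h})$ is invertible by the Vandermonde determinant. The choice $L_h=1$, with all other $L_i=0$, gives a nonsingular matrix. Hence $\Delta$ is not the zero polynomial.

Lagrange interpolation gives $\sum_\nu\sigma_\nu^r/\pi_\nu=0$ for $0\le r\le k-2=2h-1$. If $b$ satisfies (A.7), then for $0\le i\le h$,

$$\sum_{j=0}^hq_jL_{i+j}(b)=\sum_{\nu=1}^k\frac{\sigma_\nu^{\,i}R(\sigma_\nu)}{\pi_\nu}=0.$$

So the Hankel matrix is singular, and $\Delta(b)=0$.

*Step 3: the full regression.* Apply Lemma 5 with $l=d-2h-m$ to obtain $V$. Let $X'$ be an independent standard normal vector of dimension $p-k-l$, which is at least $m-1$. Let $Y'$ be the vector of signs of its first $m-1$ coordinates. Take $X=(U,V,X')$, and let $Y$ encode $(Y^\circ,Y')$.

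The space $\mathcal S_1$ is spanned by $(\mathbf 1,0,0)$ and the first $m-1$ coordinate directions of $X'$. Its dimension is $m$.

Take any loss with $h$ scores, and fix the $X'$ rows at their optimal value $\beta'$. The remaining rows solve the machine for $(Y^\circ,U,V)$ with the convex loss

$$(y,t)\mapsto E\,\ell\{(y,Y'),\,t+\beta'^\top X'\}.$$

By Lemma 5, the $V$ rows are zero.

Next consider the one-score loss $Y^\circ(st^2-t)$ with $s>0$. Its solution has zero $V$ rows, and zero $X'$ rows by independence and Jensen's inequality. Its $U$ part solves

$$2b+2sc(\Gamma+\mathbf 1\mathbf 1^\top)b=c\mathbf 1.$$

Thus $b$ is a nonzero multiple of $(I+sc\Gamma)^{-1}\mathbf 1$. The functions $s\mapsto(1+sc\sigma_\nu)^{-1}$ are linearly independent, so these vectors span $\mathbb R^k$. Hence $\mathcal W_1$ contains all $U$ directions, as well as $\mathcal S_1$.

By Theorem 1 and Lemma 5 b), $\mathcal S_*$ contains these directions and all $V$ directions. These $d$ coordinates satisfy (1). Since $X$ is normal, the proof of Theorem 1 puts $\mathcal S_*$ inside every subspace satisfying (1). Therefore $\mathcal S_*=\mathcal S_{Y|X}$ is the span of these $d$ coordinates.

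It follows that $\mathcal W_1=\dots=\mathcal W_h$ is the span of the $k+m-1=2h+m$ among them that do not belong to $V$. Reordering the coordinates completes the proof. □

### Appendix A.5. Proof of Theorem 4

**(a)** Apply Lemma 3 with $h=1$, and differentiate in $s_1'$ at zero. This gives $\eta(z)\in\mathcal L_1$ for every $\eta\in\mathfrak X$ and all small $z\in\mathcal S_1$. Since $\eta$ is polynomial, the same holds for all $z\in\mathcal S_1$. Lemma 1 gives $\mathcal S_2\subseteq\mathcal L_1$.

**(b)** Let $U=(U_{\rm I},U_{\rm II})$ be standard normal on the product of $\mathbb R^{h+1}$ and the space of symmetric $(h+1)\times(h+1)$ matrices with the Frobenius inner product. For $b=(b_{\rm I},b_{\rm II})$, define

$$\Pi_y(b)=(b_{\rm I})_y\quad(1\le y\le h+1),\qquad \Pi_{h+2}(b)=b_{\rm I}^\top b_{\rm II}\,b_{\rm I},\qquad \Pi_0=-\sum_{y=1}^{h+2}\Pi_y.$$

Give $(Y,U)$ the density

$$f_y=\frac{\varphi}{h+3}+\epsilon\,\Pi_y(-\partial)\varphi_{1/2},\qquad y=0,\dots,h+2,$$

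where $\epsilon>0$ is so small that every $f_y\ge\varphi/(2h+6)$. Comparing Laplace transforms by (A.5) shows that

$$u f_y(u)=-\frac12\nabla\Big(f_y+\frac{\varphi}{h+3}\Big)(u)+\epsilon\,(\nabla\Pi_y)(-\partial)\varphi_{1/2}(u). \tag{A.8}$$

For a smooth loss with $h$ scores, the stationarity equation is

$$2\beta+\sum_y\int uf_y(u)\,\nabla\ell(y,\beta^\top u)^\top du=0.$$

Insert (A.8) and integrate by parts. The first term of (A.8) contributes $\beta A$, where

$$A=\frac12\sum_y\int\nabla^2\ell(y,\beta^\top u)\Big(f_y+\frac{\varphi}{h+3}\Big)du$$

is positive semidefinite.

The second block of $\nabla\Pi_y(b)$ is either $0$ or $\pm b_{\rm I}b_{\rm I}^\top$. So in each column, the second term of (A.8) contributes a second block of the form $\beta_{\rm I}C\beta_{\rm I}^\top$. Here $\beta_{\rm I}$ is the $(h+1)\times h$ first block of $\beta$, and $C$ is some $h\times h$ matrix.

Since $2I+A$ is invertible, $b_{\rm II}$ has this form for every $b$ in the column space of $\beta$. Its rank is then at most $h$. Lemma 5 therefore applies with $\Delta(b)=\det b_{\rm II}$ and $l=1$. In the resulting regression, $\mathcal W_h$ is not the whole space.

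It remains to compute the stages. Differentiating (A.5) at $b=0$ shows that $\mathcal S_1$ consists of the $U_{\rm I}$ directions. For $b=(b_{\rm I},0)$, the vector

$$E\big[1\{Y=h+2\}\,e^{b^\top U}\,(U,V)\big]$$

lies in $\mathcal S_2$. Its $V$ part is zero by (A.6), and its $U_{\rm II}$ part is a nonzero multiple of $b_{\rm I}b_{\rm I}^\top$. These matrices span all symmetric matrices, so $\mathcal S_2$ contains all $U$ directions. By Lemma 5 b), $\mathcal S_3$ is the whole space. By Theorem 1, so is $\mathcal S_{Y|X}$. □

### Appendix A.6. Proof of Theorem 5

**(a)** A coupled PLR solution with any number of terms satisfies

$$-2\beta=\sum_kE\{w_k(Y)\rho'(c_k+a_k^\top\beta^\top X)X\}\,a_k^\top.$$

The columns of $\beta$ lie in $\mathcal S_*$, and $\mathcal T(\mathcal S_*)=\mathcal S_*$. Hence all summands lie in the space of matrices with columns in $\mathcal S_*$, which has dimension $hd_*$. By Carathéodory's theorem for cones, the sum is a nonnegative combination of at most $hd_*$ of its terms. So $\beta$ also solves a coupled PLR with $N$ terms.

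By strong convexity, the solution $\beta(\omega)$ is continuous in $\omega$, including at zero weights. Thus the solutions with $N$ terms and strictly positive weights span $\mathcal L_h$.

Under (D), $\nabla\Lambda$ is real analytic in $(\beta,\omega)$. For the logistic function, this follows from the boundedness of $X$. For $u^2/2+\cos u$, it follows from the analyticity of Fourier transforms under (A). The Hessian in $\beta$ is positive definite, so $\beta(\omega)$ is real analytic on the connected parameter set. Therefore

$$v\not\perp\mathcal L_h\quad\Longrightarrow\quad v^\top\beta(\omega)\ne0\ \text{ for almost every }\omega. \tag{A.9}$$

If the earlier draws span a proper subspace of $\mathcal L_h$, apply (A.9) to a nonzero $v\in\mathcal L_h$ orthogonal to that subspace. The next draw almost surely increases the dimension. Since $\dim\mathcal L_h\le d_*\le J$, part a) follows.

**(b)** Fix one of the losses, and let $\beta_0$ be its solution. The gradient of the loss is Lipschitz, so replacing $\bar x$ by $EX$ changes $\nabla\hat\Lambda(\beta_0)$ by $O_p(n^{-1/2})$. The central limit theorem and $\nabla\Lambda(\beta_0)=0$ then give $\nabla\hat\Lambda(\beta_0)=O_p(n^{-1/2})$. By strong convexity,

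$$\|\hat\beta-\beta_0\|\le\frac{\|\nabla\hat\Lambda(\beta_0)\|}{2\lambda_{\min}(\widehat\Sigma)}=O_p(n^{-1/2}). \tag{A.10}$$

Hence $\widehat M-M_0=O_p(n^{-1/2})$. Weyl's inequality gives the consistency of $\hat d_h$. The projection onto the leading $\dim\mathcal L_h$ eigenvectors is a smooth function of a symmetric matrix near $M_0$, which gives the rate for $\widehat P$. □

### Appendix A.7. Proof of Theorem 6

The SCAD penalty, with its fixed parameter $a>2$, is nondecreasing. It equals $\lambda x$ for $0\le x\le\lambda$ and $(a+1)\lambda^2/2$ for $x\ge a\lambda$.

Let $\beta_0$ be the solution of (2), and let $\hat\beta^o$ minimize (4) over matrices supported on the rows $\mathcal A$. The argument for (A.10) applies to both the restricted and the unrestricted minimizer of (4). Thus $\hat\beta^o-\beta_0=O_p(n^{-1/2})$. The matrix $G=\nabla\hat\Lambda(\hat\beta^o)$ is then $O_p(n^{-1/2})$, and its rows in $\mathcal A$ are zero.

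Any global minimizer $\hat\beta$ of (5) satisfies $\hat\Lambda(\hat\beta)\le\min\hat\Lambda+O(\lambda^2)$. By strong convexity, it converges in probability to $\beta_0$. With probability tending to one, the rows in $\mathcal A$ of both $\hat\beta$ and $\hat\beta^o$ are therefore nonzero and lie in the flat part of the penalty.

Fix $0<\kappa<\min\{1,\lambda_{\min}(\Sigma)/2\}$, and put $t_j=\max_k|\hat\beta_{jk}|$. With probability tending to one,

$$0\ge Q(\hat\beta)-Q(\hat\beta^o)\ge\kappa\|\hat\beta-\hat\beta^o\|^2+\sum_{j\notin\mathcal A}\big\{\kappa t_j^2+p_\lambda(t_j)-\|G_{j\cdot}\|_1t_j\big\}.$$

For every $t\ge0$ we have $\kappa t^2+p_\lambda(t)\ge\kappa\lambda t$. Since $\|G_{j\cdot}\|_1=o_p(\lambda)$, the sum is nonnegative with probability tending to one. On that event, $\hat\beta=\hat\beta^o$.

In a), Theorem 2 gives $\mathcal L_h=\mathcal S_{Y|X}$, so the irrelevant rows of $\beta_0$ are zero. Statement (A.9) is invariant under linear changes of coordinates. Applying it to $v=e_j$ for each relevant $j$ shows that the relevant rows are almost surely nonzero. Part b) follows directly from Theorem 3. □
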